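# The phase transition of $\ell^q$-minimization for Gaussian matrices at sublinear sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Gaussian measurements $\ell^q$-minimization needs to recover $s$-sparse vectors in $\mathbb R^n$ when $s\to\infty$ and $s/n\to0$. For each fixed $0<q<1$ there is a sharp threshold $c(q)\,s\ln(n/s)$, and we compute $c(q)$ both for all $s$-sparse vectors and for a prescribed support. For $q\to0$ we find the sharp threshold for the surplus $m-2s+1$, where $m$ is the number of measurements. In particular, when $m=2s$ the critical exponent for recovering all $s$-sparse vectors is $(1+o(1))/(2s\ln(n/s))$ in probability.

## 1. Introduction and Main Results

For $x\in\mathbb R^n$ and $q>0$, write $\|x\|_q=(\sum_i|x_i|^q)^{1/q}$, and let $x_S$ be obtained from $x$ by setting the entries outside $S$ to zero. A vector is *$s$-sparse* if at most $s$ of its entries are nonzero. Given an $m\times n$ matrix $A$ and $0<q\le1$, we say that $x$ is *recovered* if it is the only solution of
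$$\min\|z\|_q\quad\text{subject to}\quad Az=Ax. \tag{1.1}$$

Sun [17] showed that whenever the measurements determine all $s$-sparse vectors, some $q>0$ recovers all of them. For a Gaussian matrix this happens almost surely at $m=2s$. The convex program $q=1$ needs about $2e\,s\ln(n/s)$ Gaussian measurements [6]. This paper determines the exchange rate between $q$ and $m$ from one end of this range to the other, for sublinear sparsity.

For a set $S$ of indices, put
$$\theta_q(A,S)=\sup_{0\ne h\in\ker A}\frac{\|h_S\|_q^q}{\|h_{S^c}\|_q^q},\qquad \theta_q(A,s)=\max_{\#S=s}\theta_q(A,S).$$
The second quantity is the $q$-th power of the null space constant in [17].

**Proposition 1.1** ([8, 11]). *All vectors supported in $S$ are recovered by (1.1) if and only if $\theta_q(A,S)<1$. If $\theta_q(A,s)<1$, then $\theta_{q'}(A,s)<1$ for all $0<q'<q$.*

Throughout, $A$ has independent $N(0,1/m)$ entries and the parameters depend on $n\to\infty$. Every statement involving $s$ assumes
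$$s\to\infty\qquad\text{and}\qquad L:=\ln(n/s)\to\infty. \tag{1.2}$$
We write *w.h.p.* for "with probability tending to one". A positive sequence $\mu$ is a *threshold in $m$* for a property if, for every $\varepsilon\in(0,1)$, the property holds w.h.p. when $m\ge(1+\varepsilon)\mu$ and fails w.h.p. when $m\le(1-\varepsilon)\mu$. Thresholds in $m-2s+1$ are defined in the same way.

Let $I(x)=x-1-\ln x$. For $\tau\ge0$, let $\rho(\tau)\in(0,1]$ solve $I(\rho)=\tau$. For $0<q<1$, set
$$b_q=\frac q{2-q}\Big(\frac{2-2q}{2-q}\Big)^{1-q},\qquad c_{\rm fix}(q)=2\,b_q^{2/(2-q)},\qquad c_{\rm all}(q)=\frac2{\tau_q},$$
where $\tau_q$ is the unique positive solution of $b_q\tau^{1-q/2}=\rho(\tau)^{q/2}$.

Our first result locates the phase transition for a fixed exponent.

**Theorem 1.2.** *Assume (1.2) and fix $0<q<1$. The following are thresholds in $m$ for recovery by (1.1).*

*(i) For all $s$-sparse vectors: $c_{\rm all}(q)\,sL$.*

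*(ii) For all vectors supported in a prescribed set of size $s$: $c_{\rm fix}(q)\,sL$.*

*(iii) For one prescribed vector $x$ with $s$ nonzero entries: $\nu^{2/(2-q)}c_{\rm fix}(q)\,sL$, provided that*
$$\nu(x):=\sup_{u\ne0}\frac{\|x\|_q^q-\|x+u\|_q^q}{s^{1-q/2}\|u\|_2^q}\longrightarrow\nu>0 .$$

Always $\nu(x)\le1$, with equality when the nonzero entries of $x$ have the same modulus. Some rounded values of the constants follow.

| $q$ | $0.25$ | $0.5$ | $0.75$ | $0.9$ | $q\to1$ |
|---|---|---|---|---|---|
| $c_{\rm fix}(q)$ | 0.19 | 0.35 | 0.61 | 1.02 | $2$ |
| $c_{\rm all}(q)$ | 0.43 | 0.97 | 1.91 | 3.16 | $2e$ |

The limits $2$ and $2e$ are the weak and strong constants found for $\ell^1$-minimization by Donoho and Tanner [6], whose face counting relies on convexity. For $q<1$, the order of magnitude $s+qsL$ is sufficient by Chartrand and Staneva [3], and necessary for recovering all $s$-sparse vectors by Foucart, Pajor, Rauhut and Ullrich [7]. Bounds on the Gaussian thresholds at proportional sparsity appear in [1, 15, 16, 19], and replica predictions in [21]. Wang, Xu and Tang [19] found sharp thresholds in the limit $m/n\to1$. We know of no earlier determination of a sharp threshold with $0<q<1$ and $m/n\to0$. The corresponding question for restricted isometry constants was settled in [5, 20].

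Our second result covers exponents that tend to zero at any rate. Here the term $2s$ matters, and we locate the transition on the finer scale of the surplus.

**Theorem 1.3.** *Assume (1.2) and let $0<q\to0$. Put $\lambda=qL$, and let $\omega>0$ solve $\omega e^\omega=\lambda/(1+\lambda)$. The following are thresholds in $m-2s+1$ for recovery by (1.1).*

*(i) For all $s$-sparse vectors: $s(\lambda/\omega-1)$.*

*(ii) For all vectors supported in a prescribed set of size $s$: $qsL$.*

The threshold in (i) is asymptotic to $2qsL$ when $\lambda\to0$. It is asymptotic to $qsL/\Omega$ when $\lambda\to\infty$, where $\Omega\approx0.567$ solves $\Omega e^\Omega=1$.

Following [17], let $q_s(A)$ be the supremum of the exponents $q\le1$ that recover all $s$-sparse vectors. We obtain its asymptotic value for every $m\ge2s$.

**Corollary 1.4.** *Assume (1.2). The following limits hold in probability.*

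*(i) Suppose $2s\le m=o(sL)$. Put $d=m+1-s$, and let $\lambda_*>0$ solve $d=s(1+\lambda_*)e^{\lambda_*s/d}$. Then $q_s(A)L/\lambda_*\to1$. In particular, $2sL\,q_s(A)\to1$ when $m=2s$.*

*(ii) The function $c_{\rm all}$ is an increasing bijection from $(0,1)$ onto $(0,2e)$. If $m/(sL)\to c\in(0,\infty]$, then $q_s(A)$ tends to $c_{\rm all}^{-1}(c)$ when $c<2e$, and to $1$ otherwise.*

These statements rest on our third result, which evaluates the null space constants themselves.

**Theorem 1.5.** *Assume (1.2), and let $S$ be a prescribed set of size $s$. The following hold in probability.*

*(i) If $0<q<1$ is fixed and $2sL/m\to\tau\in(0,\infty)$, then*
$$\theta_q(A,S)\to b_q\tau^{1-q/2},\qquad \theta_q(A,s)\to b_q\tau^{1-q/2}\rho(\tau)^{-q/2}.$$

*(ii) Let $0<q\to0$, $\lambda=qL$ and $d=m+1-s\ge s$. Suppose that $d/(s(1+\lambda))$ stays between two positive constants. Then*
$$\theta_q(A,S)=\frac{s(1+\lambda)}d\,e^{o(1)\lambda s/d},\qquad \theta_q(A,s)=\frac{s(1+\lambda)}d\,e^{(1+o(1))\lambda s/d}.$$

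Our last result concerns the cost of representing a generic vector. Although $\ell^q$-minimization is NP-hard in general [10], a greedy method solves these instances asymptotically.

**Theorem 1.6.** *Fix $0<q<1$. Suppose $n/m\to\infty$ and $m/\ln(n/m)\to\infty$, and let $y\in\mathbb R^m$ be a unit vector independent of $A$. Then, in probability,*
$$\min_{Az=y}\|z\|_q^q=\frac{1+o(1)}{b_q}\Big(\frac m{2\ln(n/m)}\Big)^{1-q/2}.$$
*A feasible vector with the same asymptotic cost is produced by $m$ steps of a damped matching pursuit and one least squares solve.*

The upper bound was known up to a constant factor [14].

The recovery results above concern the global minimizer of (1.1) and do not provide an efficient recovery algorithm. They also leave open the exact threshold at a fixed positive ratio $s/n$.

The proofs use several existing ideas. Imposing a first moment bound on every initial segment of a hierarchy is standard for generalized random energy models [2], and the functional in Lemma 2.1 has the form of the Crisanti–Sommers functional [4]. Our greedy constructions are variants of matching pursuit [12] and of the successive encoder for sparse regression codes [18]. Combining a weak second moment bound with concentration goes back to Frieze [9], and a related second moment computation for sparse vectors appears in [13]. The main new step is to show that the hierarchical bounds exactly match the greedy constructions (Lemmas 2.1 and 2.5).

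## 2. Proofs

We prove Theorems 1.5 and 1.6 first and then deduce the other results. Besides Gaussian concentration, we use two standard estimates (see [8] for background). First, for fixed $0<\rho<1$,
$$e^{-mI(\rho)/2-o(m)}\le\mathbb P(\chi_m^2\le\rho m)\le e^{-mI(\rho)/2}. \tag{2.1}$$
Second, a union bound on largest singular values shows that w.h.p.
$$\|Az\|_2\le C\big(1+\sqrt{sL/m}\big)\|z\|_2\quad\text{for all $s$-sparse }z. \tag{2.2}$$
We also use that a ball of radius $r$ in $\mathbb R^j$ has volume at most $(2\pi er^2/j)^{j/2}$.

### 2.1. Proofs of Theorem 1.5(i) and Theorem 1.6

Assume the hypotheses of Theorem 1.5(i), and put
$$k=\frac m{2L},\qquad \psi=\frac q{2-q},\qquad \varphi=1-\psi .$$
Then $s/k\to\tau$, $s=o(m)$, $m=o(n)$ and $b_q=\psi\varphi^{1-q}$.

We need four lemmas. The first is deterministic. In its application, the $\sigma_l$ are the norms of successive blocks of a null vector, and the $r_l$ are the norms of the images of its partial sums.

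**Lemma 2.1.** *Let $\eta,\rho_*,M>0$, and let $\sigma_1\ge\sigma_2\ge\dots\ge0$ satisfy $\sum\sigma_l^q<\infty$. Suppose that $r_l>0$, $\gamma_l>0$ and $\alpha_l\in\mathbb R$ satisfy*
$$r_l^2=(r_{l-1}-\alpha_l\sigma_l)^2+\gamma_l\sigma_l^2\qquad(l\ge1), \tag{2.3}$$
$$\ln\frac{\rho_*}{r_t^2}+\sum_{i=t+1}^l\big(\alpha_i^2+I(\gamma_i)\big)\le l\eta\qquad(0\le t\le l), \tag{2.4}$$
$$r_l\le M\sum_{i>l}\sigma_i\qquad(l\ge0). \tag{2.5}$$
*Then $b_q\,\eta^{1-q/2}\sum_{l\ge1}\sigma_l^q\ge\rho_*^{q/2}$.*

*Proof.* By (2.5), all $\sigma_l$ are positive. Put
$$C_l=\eta\sum_{i>l}\sigma_i^q,\qquad X_l=\sum_{i>l}\sigma_i^{2-q}.$$
Let $t\ge0$ be the first index with $\sigma_{t+1}^q\le\psi C_t$. At each earlier index $l$ we have $C_{l+1}\le e^{-\psi\eta}C_l$.

Such a $t$ exists. Otherwise (2.5) would give $r_l\le M(C_l/\eta)^{1/q}=O(e^{-l\eta/(2-q)})$, whereas (2.4) gives $r_l^2\ge\rho_*e^{-l\eta}$. Write $C=C_t$. Since $\psi\ge q/2$,
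$$C_0\ge e^{qt\eta/2}C. \tag{2.6}$$

For $i\ge1$, the Cauchy–Schwarz inequality gives
$$\sigma_i^q\alpha_i^2+\frac{(r_{i-1}-\alpha_i\sigma_i)^2}{X_i}\ge\frac{r_{i-1}^2}{X_{i-1}}.$$
Moreover,
$$\sigma_i^qI(\gamma_i)+\frac{\gamma_i\sigma_i^2}{X_i}=\sigma_i^q\Big(I\Big(\frac{\gamma_iX_{i-1}}{X_i}\Big)+\ln\frac{X_{i-1}}{X_i}\Big)\ge\sigma_i^q\ln\frac{X_{i-1}}{X_i}.$$
Add these inequalities, use (2.3), and sum over $t<i\le l$. The boundary term satisfies $r_l^2/X_l\le M^2\sum_{i>l}\sigma_i^q\to0$, by (2.5) and Cauchy–Schwarz. Hence
$$\sum_{i>t}\sigma_i^q\big(\alpha_i^2+I(\gamma_i)\big)\ge\frac{r_t^2}{X_t}+D,\qquad D:=\sum_{i>t}\sigma_i^q\ln\frac{X_{i-1}}{X_i}. \tag{2.7}$$

Put $\beta=\rho_*e^{-t\eta}$. Consider the series whose first term is $\ln(\beta/r_t^2)$ and whose later terms are $\alpha_i^2+I(\gamma_i)-\eta$, $i>t$. By (2.4), all its partial sums are nonpositive. The same is therefore true after its terms are multiplied by the nonincreasing weights $\psi C,\sigma_{t+1}^q,\sigma_{t+2}^q,\dots$. With (2.7), this yields
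$$\psi C\ln\frac\beta{r_t^2}+\frac{r_t^2}{X_t}+D\le C .$$
Applying $x-\ln x\ge1$ to $x=r_t^2/(\psi CX_t)$, we get
$$\ln\beta\le\ln(\psi C)+\ln X_t+\frac{\varphi-D/C}\psi. \tag{2.8}$$

Define $F=\sigma_i$ on $(X_i,X_{i-1}]$. Then
$$C/\eta=\int_0^{X_t}F(x)^{2q-2}\,dx,\qquad D=\int_0^{X_t}F(x)^q\,\frac{dx}x .$$
Since $(2q-2)\psi+q\varphi=0$, Hölder's inequality gives
$$\frac{X_t^\psi}\psi=\int_0^{X_t}x^{-\varphi}\,dx\le(C/\eta)^\psi D^\varphi .$$
Insert this in (2.8), and apply $\varphi\ln x+\varphi-x\le\varphi\ln\varphi$ to $x=D/C$. The result is
$$\ln(\eta\beta)\le\Big(1+\frac1\psi\Big)\ln(\psi C)+\frac\varphi\psi\ln\varphi=\frac2q\ln(b_qC).$$
By (2.6), $b_qC_0\ge(\eta\rho_*)^{q/2}$, which is the assertion. ∎

**Lemma 2.2.** *Let $\mathcal S$ consist either of one prescribed set of size $s$ or of all sets of size $s$. Put $\tau_0=0$ in the first case and $\tau_0=\tau$ in the second. For every $\varepsilon\in(0,1)$, w.h.p.*
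$$\|h_{S^c}\|_q^q\ge(1-\varepsilon)\,b_q^{-1}k^{1-q/2}\rho(\tau_0)^{q/2}\|h_S\|_2^q\qquad(S\in\mathcal S,\ h\in\ker A). \tag{2.9}$$

*Proof.* Choose $\eta>0$ so small that $\rho_*=\rho(\tau_0+2\eta)$ satisfies $\rho_*^{q/2}>(1-\varepsilon)\rho(\tau_0)^{q/2}$. Let $p=\lfloor\eta k\rfloor$.

*Step 1: a bound for all initial segments.* Fix an integer $N$ and $\delta\in(0,1)$. A *chain* consists of:

- a set $S\in\mathcal S$ and disjoint sets $B_0,\dots,B_N\subset S^c$ of size $p$;
- unit vectors $u_0$ on $S\cup B_0$ and $u_l$ on $B_l$, $1\le l\le N$, taken from fixed $\delta$-nets of minimal size of the corresponding spheres;
- numbers $\sigma_1,\dots,\sigma_N\in\delta\mathbb Z\cap[0,1]$.

The number of choices of the data with indices up to $l$ is at most
$$\exp\Big(\frac m2\big(\tau_0+(l+1)\eta+o(1)\big)\Big). \tag{2.10}$$
For a chain, set
$$y_l=A\Big(u_0+\sum_{i=1}^l\sigma_iu_i\Big),\quad r_l=\|y_l\|_2,\quad \alpha_l=-\frac{\langle Au_l,y_{l-1}\rangle}{r_{l-1}},\quad \gamma_l=\|Au_l\|_2^2-\alpha_l^2 .$$
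Then (2.3) holds. We claim that w.h.p. (2.4) holds for every chain and all $t\le l\le N$.

By (2.1) and (2.10), w.h.p. the event $E=\{\|Au_0\|_2^2\ge\rho_*\}$ occurs for every chain. Fix a chain. The law of $Au_0$ restricted to $E$ has density at most $(m/2\pi)^{m/2}e^{-m\rho_*/2}$, and adding the independent vector $y_t-Au_0$ preserves this bound. Thus $\mathbb P(E,\ r_t\le r)\le(r^2e^{1-\rho_*})^{m/2}$. Equivalently, the variable $Y=I(\rho_*)+\ln(\rho_*/r_t^2)$ satisfies
$$\mathbb P(E,\ Y\ge x)\le e^{-mx/2}.$$

By rotation invariance, $m\alpha_i^2\sim\chi^2_1$ and $m\gamma_i\sim\chi^2_{m-1}$ are independent of each other and of $Au_0,\dots,Au_{i-1}$. The density of $\gamma_i$ is $O(\sqrt m)\,\gamma^{-3/2}e^{-mI(\gamma)/2}$. Therefore, for every fixed $\kappa\in(0,1)$,
$$\mathbb E\Big[1_E\exp\Big(\frac{\kappa m}2\Big(Y+\sum_{i=t+1}^l\big(\alpha_i^2+I(\gamma_i)\big)\Big)\Big)\Big]\le e^{o(m)} .$$
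If (2.4) fails, then $Y+\sum_{i=t+1}^l(\alpha_i^2+I(\gamma_i))$ exceeds $\tau_0+(l+2)\eta$. Markov's inequality with $\kappa$ close to $1$, together with (2.10), proves the claim.

The claim remains true if $N\to\infty$ and $\delta\to0$ sufficiently slowly with $n$. By (2.2), we may also assume that $\|Az\|_2\le M\|z\|_2$ for all $(s+p)$-sparse $z$, with $M$ constant.

*Step 2: passage to a limit.* If the lemma is false, then along a subsequence there are matrices with the properties of Step 1 and pairs $(S,h)$ violating (2.9). Split $S^c$ into blocks $B_0,B_1,\dots$ of size $p$, the last possibly shorter, in decreasing order of $|h_i|$. Normalize so that $\|h_{S\cup B_0}\|_2=1$. Put $\sigma_l=\|h_{B_l}\|_2$ for $l\ge1$, with $\sigma_l=0$ after the last block.

Then $1\ge\sigma_1\ge\sigma_2\ge\cdots$ and $\sigma_l\le p^{1/2-1/q}\|h_{B_{l-1}}\|_q$. Hence
$$b_q(p/k)^{1-q/2}\sum_{l\ge1}\sigma_l^q\le(1-\varepsilon)\rho(\tau_0)^{q/2}. \tag{2.11}$$
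In particular $\sigma_l=O(l^{-1/q})$ uniformly in $n$, and this bound is summable.

Round $h_{S\cup B_0}$ and the directions and norms of $h_{B_1},\dots,h_{B_N}$ to a chain. Since $Ah=0$, this chain satisfies $r_l\le M\sum_{i>l}\sigma_i+2M(l+1)\delta$.

For each fixed $l$, the numbers $\sigma_l,r_l,\alpha_l,\gamma_l$ are bounded, and (2.4) keeps $r_l$ and $\gamma_l$ away from zero. Pass to a diagonal subsequence along which they all converge. The limits satisfy (2.3) and (2.4), and they satisfy (2.5) by dominated convergence. By (2.11) and Fatou's lemma, they also satisfy $b_q\eta^{1-q/2}\sum\sigma_l^q<\rho_*^{q/2}$. This contradicts Lemma 2.1. ∎

**Lemma 2.3.** *Let $P$ be a prescribed set of indices with $n/3\le\#P\le n-s$, and let $y$ be a unit vector independent of the columns in $P$. The procedure below gives a vector $z$ supported in $P$ such that $Az=y$ and $b_qk^{q/2-1}\|z\|_q^q\to1$ in probability.*

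*Proof.* Inside $P$, form $m$ disjoint groups of $\lfloor n/(4m)\rfloor$ columns, and reserve $2m$ further columns. Start from $y_0=y$. At step $j=0,\dots,m-1$, choose the column $a$ of the next group that maximizes $\langle a,y_j\rangle$. Give it the coefficient $\varphi\|y_j\|_2/\sqrt k$, and subtract its contribution from $y_j$ to obtain $y_{j+1}$. Finally, represent $y_m$ on the reserved columns by the vector $z'$ of least Euclidean norm.

Given $y_j$, the chosen column has component $G/\sqrt m$ along $y_j$. Here $G$ is a maximum of $e^{(1+o(1))L}$ standard normal variables, so $\mathbb EG\sim\sqrt{2L}$ and $\mathbb EG^2\sim2L$. The orthogonal component is still Gaussian. Thus
$$\mathbb E\Big[\frac{\|y_{j+1}\|_2^2}{\|y_j\|_2^2}\,\Big|\,y_j\Big]=1-\frac{2\varphi\,\mathbb EG}{\sqrt{km}}+\frac{\varphi^2(\mathbb EG^2+m-1)}{km}=1-\frac{2\varphi-\varphi^2+o(1)}k .$$
Since $q(2\varphi-\varphi^2)/2=\varphi\psi$, Jensen's inequality gives $\mathbb E\|y_j\|_2^q\le e^{-(\varphi\psi+o(1))j/k}$. The expected cost of the greedy coefficients is therefore at most
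$$(1+o(1))\,\varphi^qk^{-q/2}\,\frac k{\varphi\psi}=(1+o(1))\frac{k^{1-q/2}}{b_q}.$$
The mean of an inverse Wishart matrix gives $\mathbb E[\|z'\|_2^2\mid y_m]=\frac m{m-1}\|y_m\|_2^2$. Hence $\mathbb E\|z'\|_q^q=O(m^{1-q/2}e^{-\varphi\psi L})=o(k^{1-q/2})$. So $Z=b_qk^{q/2-1}\|z\|_q^q$ satisfies $\mathbb EZ\le1+o(1)$.

The law of $Z$ does not depend on $y$. Take a set $S$ of size $s$ disjoint from $P$, a unit vector $u$ supported in $S$, and $y=Au/\|Au\|_2$. Then $u-\|Au\|_2z\in\ker A$, and $\|Au\|_2\to1$ in probability. Lemma 2.2 gives $Z\ge1-\varepsilon$ w.h.p., for every $\varepsilon>0$. Together with $Z\ge0$ and $\mathbb EZ\le1+o(1)$, this implies $Z\to1$ in probability. ∎

**Lemma 2.4.** *Fix $\rho\in(\rho(\tau),1)$. W.h.p. some vector $x\in\{0,1\}^n$ with exactly $s$ ones, all among the first $n/2$ coordinates, satisfies $\|Ax\|_2^2\le(\rho+o(1))s$.*

*Proof.* Form $s$ groups of $K=\lfloor n/(2s)\rfloor$ such coordinates, and let $\mathcal X$ be the set of $0$–$1$ vectors with a single one in each group and none elsewhere. Let $Z$ count the $x\in\mathcal X$ with $\|Ax\|_2^2\le\rho s$. By (2.1), $\mathbb EZ=K^se^{-mI(\rho)/2+o(m)}$.

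Suppose $\langle x,x'\rangle=Rs$. Then $m(\|Ax\|_2^2+\|Ax'\|_2^2)/s$ has the law of $(1+R)U+(1-R)U'$, with $U,U'$ independent $\chi_m^2$ variables. Put
$$\beta=\frac1\rho-1,\qquad F(v)=\ln(1+\beta v)-\beta\rho v .$$
Chernoff's bound with parameter $\beta/(2+2R)$ shows that both vectors are counted with probability at most
$$\exp\Big(-\frac m2\Big(F(1)+F\Big(\frac{1-R}{1+R}\Big)\Big)\Big).$$

We have $F(0)=0$, $F(1)=I(\rho)$ and $F'(v)=\beta(1-\rho)(1-v)/(1+\beta v)$. So on $[0,1]$, $F$ is a concave function of $1-(1-v)^2$. Consequently
$$F\Big(\frac{1-R}{1+R}\Big)\ge\Big(1-\frac{4R^2}{(1+R)^2}\Big)I(\rho)\ge(1-R)I(\rho).$$
The proportion of pairs with overlap $Rs$ is at most $2^sK^{-Rs}=e^{-mR\tau/2+o(m)}$. Since $I(\rho)<\tau$, we obtain $\mathbb EZ^2\le e^{o(m)}(\mathbb EZ)^2$. Therefore $\mathbb P(Z>0)\ge e^{-o(m)}$.

Finally, $\min_{x\in\mathcal X}\|Ax\|_2/\sqrt s$ is an $m^{-1/2}$-Lipschitz function of the standard Gaussian matrix $\sqrt mA$. Gaussian concentration shows that its median is at most $\sqrt\rho+o(1)$, and then that it is at most $\sqrt\rho+o(1)$ w.h.p. ∎

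*Proof of Theorem 1.5(i).* The upper bounds follow from Lemma 2.2 and $\|h_S\|_q^q\le s^{1-q/2}\|h_S\|_2^q$.

For the lower bounds, let $x$ be the indicator of $S$ in the first case. In the second case let $x$ minimize $\|Ax\|_2$ over the set $\mathcal X$ of Lemma 2.4. Apply Lemma 2.3 to $Ax/\|Ax\|_2$, with $P=S^c$ or with $P$ the second half of the coordinates, respectively. This gives a null vector whose ratio is
$$(1+o(1))\frac{b_q\,s}{k^{1-q/2}\|Ax\|_2^q}.$$
In the first case $\|Ax\|_2^2/s\to1$. In the second case Lemma 2.4 applies for every $\rho\in(\rho(\tau),1)$. ∎

*Proof of Theorem 1.6.* Put $s=\lceil m/(2\ln(n/m))\rceil$, and adjoin $s$ independent Gaussian columns, indexed by $S$. The enlarged matrix satisfies (1.2), with $L\sim\ln(n/m)$ and $\tau=1$. Lemma 2.3 gives the upper bound and the algorithm. The argument in the last paragraph of its proof applies to every solution of $Az=y$ supported in $S^c$, and gives the lower bound. ∎

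### 2.2. Proof of Theorem 1.5(ii)

Assume the hypotheses of Theorem 1.5(ii), and put $T=sL/d$. Then $T$ is comparable to $L/(1+qL)$, so $T\to\infty$ and $d\le m\le2d=o(sL)$. Also, $qT=\lambda s/d$ is comparable to $\lambda/(1+\lambda)$.

Fix a small $\varepsilon>0$. Constants in $O(\cdot)$ do not depend on $\varepsilon$. We repeatedly use
$$T^{O(q)}=e^{o(qT)},\qquad 1+(1+O(\varepsilon))\lambda=(1+\lambda)e^{O(\varepsilon qT)}. \tag{2.12}$$
Let $\iota=0$ for the prescribed support and $\iota=1$ for all supports, and let $\theta$ be the corresponding constant. We must prove that w.h.p.
$$\theta=\frac{s(1+\lambda)}d\,e^{(\iota+O(\varepsilon))qT}. \tag{2.13}$$

**Lemma 2.5.** *Let $\mu,a\ge0$, and let $u\ge0$ be a step function on $[0,d)$ such that $(d-x)u(x)+\int_0^xu\le\mu(a+x)$ for all $x$. Then*
$$\int_0^de^{-u(x)}\,dx\ge\frac d{1+\mu}\,e^{-\mu a/d}.$$

*Proof.* Put $g(x)=(\mu(a+x)-\int_0^xu)/(d-x)$ and $V(x)=(d-x)e^{-g(x)}$. Then $g\ge u$, and almost everywhere
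$$-V'=e^{-g}(1+\mu+g-u)\le(1+\mu)e^{-u}.$$
Integrate, using $V(0)=de^{-\mu a/d}$ and $V(d-)=0$. ∎

**Lemma 2.6.** *The upper bound in (2.13) holds w.h.p.*

*Proof.* Put $\varepsilon'=\varepsilon s/d\le\varepsilon$ and $d_0=d$. Define $d_l=\lceil(1-\varepsilon')(d_{l-1}-1)\rceil$ until the value $1$ is reached. Let $j_l=d-d_l$ and $p_l=d_{l-1}-d_l$. Then
$$\varepsilon'd_{l-1}/2\le p_l\le1+\varepsilon s .$$

*Step 1: a bound for all initial segments.* Consider an admissible support $S$, a sign vector $\zeta\in\{\pm1\}^S$, and sets $\emptyset=J_0\subset J_1\subset\cdots\subset S^c$ with $\#J_l=j_l$. Let $r_l$ be the distance from $A\zeta/\sqrt s$ to the span of $A(\zeta^\perp\cap\mathbb R^S)$ and the columns in $J_l$. This span is independent of $A\zeta$ and has codimension $d_l$. Hence the variables
$$mr_0^2\sim\chi_d^2,\qquad r_l^2/r_{l-1}^2\sim{\rm Beta}(d_l/2,p_l/2)\quad(l\ge1)$$
are independent. Put $Y_0=\max(0,-\ln r_0)$ and $Y_l=\ln(r_{l-1}/r_l)\ge0$.

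Since $m\le2d$, the volume bound gives $\mathbb P(Y_0>x)\le e^{d-dx}$ for $x\ge0$. So $\mathbb Ee^{(1-\varepsilon)dY_0}\le e^d/\varepsilon$. For $l\ge1$, increasing the second beta parameter to $p_l$ only increases negative moments, and therefore
$$\mathbb Ee^{(1-\varepsilon)d_lY_l}\le\prod_{i=0}^{p_l-1}\frac{d_l/2+i}{\varepsilon d_l/2+i}\le\varepsilon^{-p_l}.$$

To count the choices, note that $\ln(n/p_i)\le L+\ln(2/\varepsilon)+\ln(d/d_{i-1})$ and
$$\sum_{i=1}^lp_i\ln\frac d{d_{i-1}}\le\int_0^{j_l}\ln\frac d{d-x}\,dx\le j_l .$$
There are thus at most $\exp((\iota s+j_l)L+C_\varepsilon(s+j_l))$ choices of $S,\zeta,J_1,\dots,J_l$. Apply Markov's inequality, sum over $l$, and use $d=o(sL)$. W.h.p., for all choices and all $l$,
$$(1-\varepsilon)\sum_{i=0}^ld_iY_i\le L\big((\iota+\varepsilon)s+(1+\varepsilon)j_l\big). \tag{2.14}$$

*Step 2: null vectors.* Assume (2.2) and (2.14). Let $h\in\ker A$ satisfy $\|h_S\|_1=s$, so that $\|h_S\|_q^q\le s$. Let $t_0\ge t_1\ge\cdots$ be the moduli of its entries outside $S$. We may assume $\sum t_j^q\le d/(1+\lambda)=O(s)$, since otherwise there is nothing to prove.

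Choose $\zeta$ with $\langle\zeta,h_S\rangle=s$, so that $h_S-\zeta\perp\zeta$. Let $J_l$ index the $j_l$ largest entries outside $S$. Splitting the remaining entries into consecutive blocks of size $s$ and using (2.2), we get
$$r_l\le C\sqrt T\sum_{i\ge0}t_{j_l+is}\le C\sqrt T\,t_{j_l}^{1-q}\big(t_{j_l}^q+O(1)\big).$$
For large $n$ it follows that
$$t_{j_l}^{1-q}\ge\frac{\min(1,r_l)}T\ge\frac{e^{-(Y_0+\dots+Y_l)}}T .$$

Put $j_{-1}=-1$, and define $U(x)=Y_0+\dots+Y_l$ for $j_{l-1}+1\le x<j_l+1$. These intervals cover $[0,d)$, and $t_{\lfloor x\rfloor}^{1-q}\ge e^{-U(x)}/T$. On the $l$-th interval $j_l\le x+\varepsilon s$. Since $d_{i-1}-1\le d_i/(1-\varepsilon)$, (2.14) gives
$$(d-x)U(x)+\int_0^xU=dY_0+\sum_{i=1}^l(d_{i-1}-1)Y_i\le\frac{L\big((\iota+2\varepsilon)s+x\big)}{(1-\varepsilon)^3}.$$
Eventually $q\le\varepsilon$. Apply Lemma 2.5 to $u=qU/(1-q)$, with $\mu=\lambda(1-\varepsilon)^{-4}$ and $a=(\iota+2\varepsilon)s$. By (2.12),
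$$\sum_jt_j^q\ge T^{-q/(1-q)}\int_0^de^{-u}\ge\frac d{1+\lambda}\,e^{-(\iota+O(\varepsilon))qT}.$$
This is the required bound. ∎

For the converse we use an orthogonal pursuit, in which each step removes one dimension.

**Lemma 2.7.** *Let $B$ be a $d\times(n-s)$ matrix with independent $N(0,1/m)$ entries, and let $v\in\mathbb R^d$ be fixed. W.h.p., uniformly in $v$, there is a vector $z$ with $Bz=v$ and*
$$\|z\|_q^q\le\Big(\frac{\|v\|_2}{\sqrt s}\Big)^q\frac d{1+\lambda}\,e^{O(\varepsilon qT)}.$$

*Proof.* Assume $\|v\|_2=1$. Form $d$ groups of $\lfloor(n-s)/d\rfloor=e^{(1-o(1))L}$ columns, and set $H_d=\mathbb R^d$.

For $j=d,d-1,\dots,1$, let $v_j$ be the projection of $v$ onto $H_j$. From group $j$, choose the column $\beta_j$ whose projection onto $H_j$ makes the smallest angle with the line $\mathbb Rv_j$. When $j=1$, take the first column. Let $e_j$ be the unit vector along this projection, and set $H_{j-1}=H_j\cap e_j^\perp$. Write $c_j=\langle v,e_j\rangle$ and $r_j^2=\|v_j\|_2^2=c_1^2+\dots+c_j^2$.

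*Step 1: the residuals.* For a uniform direction in dimension $i+1$, the squared sine of its angle with a fixed line has law ${\rm Beta}(i/2,1/2)$. The variable $Y=-i\ln(\text{sine})$ therefore has density
$$\frac{2e^{-y}(1-e^{-2y/i})^{-1/2}}{i\,{\rm B}(i/2,1/2)}\ge c\,y^{-1/2}e^{-y}\qquad(y>0),$$
where ${\rm B}$ is the beta function and $c>0$ is absolute. So the maximum $Y^*$ over a group is below $(1-\varepsilon/4)L$ with probability at most $\exp(-e^{\varepsilon L/8})$. For large $n$ this gives $\mathbb Ee^{-2Y^*}\le e^{-(2-\varepsilon)L}$, uniformly in $i$.

By Jensen's inequality, $\mathbb E(r_i^2/r_{i+1}^2)\le e^{-(2-\varepsilon)L/i}$. These ratios are independent. Hence
$$\mathbb Er_j^2\le w_j^2\Big(\frac jd\Big)^{\varepsilon L},\qquad w_j:=\exp\Big(-(1-\varepsilon)L\sum_{i=j}^{d-1}\frac1i\Big). \tag{2.15}$$

*Step 2: the coefficients.* The selection uses only the directions of the projections. Therefore
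$$\sqrt m\,\beta_j=g_je_j+\sum_{l>j}\xi_{lj}e_l,$$
where $g_j>0$, $g_j^2\sim\chi_j^2$ and $\xi_{lj}\sim N(0,1)$. All these variables are independent of each other and of the frame $(e_j)$. The coefficients in $v=\sum z_j\beta_j$ satisfy
$$z_j=\Big(\sqrt m\,c_j-\sum_{l<j}\xi_{jl}z_l\Big)\Big/g_j .$$

Condition on $g_1,g_2\ge1/T$. This event holds w.h.p. and preserves the independence. Then $a_j=\mathbb Eg_j^{-2}$ is at most $T^2$ for $j\le2$ and equals $1/(j-2)$ for $j\ge3$. The sums $Z_j=z_1^2+\dots+z_j^2$ satisfy
$$\mathbb EZ_j=(1+a_j)\,\mathbb EZ_{j-1}+a_jm\,\mathbb Ec_j^2 .$$
For $l\ge2$ we have $\prod_{i=l+1}^j(1+a_i)=(j-1)/(l-1)$. Solving the recursion, summing by parts and using (2.15) with $\varepsilon L\ge3$, we obtain
$$\mathbb EZ_j\le CT^4mj\sum_{l\le j}\frac{\mathbb Ec_l^2}{l^2}\le CT^4mj\Big(\frac{\mathbb Er_j^2}{j^2}+\sum_{l<j}\frac{2\,\mathbb Er_l^2}{l^3}\Big)\le3CT^4\,\frac mj\,w_j^2\Big(\frac jd\Big)^{\varepsilon L}.$$
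Since $w_j^{-2}-w_{j+1}^{-2}\le2Lw_j^{-2}/j$, a second summation by parts gives
$$\mathbb E\sum_j\frac{z_j^2}{w_j^2}\le\mathbb EZ_d+\sum_{j<d}\frac{2L}j\,\frac{\mathbb EZ_j}{w_j^2}\le3CT^4\,\frac md\Big(1+\frac{2L}{\varepsilon L-1}\Big).$$
So $\sum z_j^2/w_j^2\le T^5$ w.h.p. By Hölder's inequality and $w_j\le1$,
$$\|z\|_q^q\le T^{5q/2}\Big(\sum_jw_j^q\Big)^{1-q/2}.$$

Put $\mu=(1-\varepsilon)\lambda$. Then
$$\sum_{j=1}^dw_j^q\le\sum_{j=1}^d\prod_{i=j}^{d-1}\frac i{i+\mu}=\frac{d+\mu}{1+\mu},$$
where the identity follows by induction on $d$. The right side is comparable to $s$, and $\mu/d\le qT/s=o(qT)$. The lemma now follows from (2.12). ∎

**Lemma 2.8.** *Let $x$ be a fixed vector with support $S$ of size $s$, and suppose $|x_i|\ge1$ on $S$. Conditionally on $Ax$, and uniformly in $x$ and in $Ax\ne0$, w.h.p.*
$$\theta_q(A,S)\ge\frac{s(1+\lambda)}d\Big(\frac{\|Ax\|_2}{\sqrt s}\Big)^{-q}e^{-O(\varepsilon qT)}. \tag{2.16}$$

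*Proof.* Let $H=x^\perp\cap\mathbb R^S$, and let $\Pi$ be the orthogonal projection onto the $d$-dimensional space $(AH)^\perp$. The vector $Ax$, the restriction $A|_H$ and the columns outside $S$ are independent. Apply Lemma 2.7 to $v=-\Pi Ax$ and the projected columns outside $S$, obtaining $z$. There is then a unique $u\in H$ such that $h=x+u+z\in\ker A$.

The vector $z$ depends on $A|_H$ only through its range. So the conditional law of $u$ is invariant under the orthogonal group of $H$. As $\dim H\ge3$, each $u_i$ has a symmetric unimodal law, whose density outside $(-1/2,1/2)$ is at most $1$. Hence $\mathbb P(|x_i+u_i|\le t)\le2t$, and $\mathbb E\max(0,-\ln|h_i|)\le2$ for $i\in S$.

By Markov's inequality, $\sum_{i\in S}\ln|h_i|\ge-\varepsilon sT$ w.h.p. The arithmetic–geometric mean inequality gives $\|h_S\|_q^q\ge se^{-\varepsilon qT}$. Dividing by the bound on $\|z\|_q^q$ proves (2.16). ∎

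*Proof of Theorem 1.5(ii).* Lemma 2.6 gives both upper bounds. The lower bound for a prescribed support follows from Lemma 2.8 with $x$ the indicator of $S$. It remains to prove the lower bound for $\iota=1$.

Form $s$ groups of $K=\lfloor n/s\rfloor$ coordinates. Draw a random vector $x$ by choosing one position uniformly in each group and giving it a uniform value in $[-2,-1]\cup[1,2]$. Put $\hat x=x/\|x\|_2$, $\delta=e^{-(1-\varepsilon)T}$ and
$$f(x)=(1+\delta^{-2})^{m/2}\exp\Big(-\frac{m\|A\hat x\|_2^2}{2\delta^2}\Big),\qquad Z=\mathbb E_xf(x).$$
Let $x'$ be an independent copy of $x$, and let $R=\langle\hat x,\hat x'\rangle$. Gaussian integration gives
$$\mathbb EZ=1,\qquad \mathbb EZ^2=\mathbb E\Big(1-\frac{R^2}{(1+\delta^2)^2}\Big)^{-m/2}.$$
We show that $\mathbb EZ^2\to1$. Put $\eta=\varepsilon/16$.

*The range $|R|\le1-\eta$.* Given the positions and moduli, $R$ is a sum of independent signs, one for each common position, with coefficients at most $4/s$. Therefore
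$$\mathbb Ee^{aR}\le\exp\Big(\frac sK\big(\cosh(4a/s)-1\big)\Big).$$
For $0\le t\le1$, take $a=sLt/8$ and use $\cosh v-1\le v^2e^v/2$. For large $n$ this yields $\mathbb P(|R|>t)\le2e^{-sLt^2/9}$. Since $m=o(sL)$, this range contributes at most $\mathbb Ee^{mR^2/(2\eta)}=1+o(1)$.

*The range $|R|>1-\eta$.* Suppose $1-R\le t^2\le\eta$. The nonzero entries of $\hat x$ and $\hat x'$ have modulus at least $1/(2\sqrt s)$. So the positions agree in at least $j=\lceil(1-4\eta)s\rceil$ groups.

On $j$ such groups, $x'$ lies within $3\sqrt s\,t$ of a segment of length at most $2\sqrt s$ determined by $x$. This neighborhood is covered by at most $4/t$ balls of radius $4\sqrt s\,t$ in $\mathbb R^j$. Summing over the choice of groups and using symmetry, we get
$$\mathbb P(1-|R|\le t^2)\le C^se^{-jL}t^{j-1}.$$
The integrand is at most $\max(1-|R|,\delta^2/2)^{-m/2}$. A dyadic decomposition over $\delta\le t\le\sqrt\eta$ thus bounds the contribution of this range by
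$$C^me^{-jL}\delta^{-(m+1-j)}\le\exp\big(O(m)-(1-4\eta)sL+(1-\varepsilon)(1+4\eta)sL\big)\to0 .$$
Here we used $m+1-j\le(1+4\eta)d$.

It follows that $Z\to1$ in probability. Call $x$ *good* if $\|A\hat x\|_2\le2\delta$ and (2.16) holds. For fixed $x$, tilting the law of $A$ by $f(x)$ makes $A\hat x$ Gaussian with covariance at most $\delta^2/m$ times the identity. It does not change the conditional law of $A$ given $Ax$. By Lemma 2.8, $x$ is good w.h.p. under the tilted law, uniformly in $x$.

The vectors that are not good therefore contribute $o(1)$ to $\mathbb EZ$. Since $Z\to1$ in probability, w.h.p. a good $x$ exists. It satisfies $\|Ax\|_2/\sqrt s\le4\delta$, and (2.16) gives the lower bound in (2.13). ∎

### 2.3. Proof of Theorem 1.2

Adding rows shrinks the null space, and rescaling $A$ does not change it. We may therefore assume that $m$ is asymptotic to $1\pm\varepsilon$ times the stated threshold. Parts (i) and (ii) then follow from Proposition 1.1 and Theorem 1.5(i), since both limits there increase strictly with $\tau$.

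For (iii), let $S$ be the support of $x$. By Lemma 2.2, w.h.p. every null vector $h$ satisfies
$$\|x+h\|_q^q-\|x\|_q^q\ge\big(b_q^{-1}-\nu\tau^{1-q/2}-o(1)\big)k^{1-q/2}\|h_S\|_2^q .$$
If $h_S=0$ and $h\ne0$, the left side is positive. Thus $x$ is recovered w.h.p. when $\nu b_q\tau^{1-q/2}<1$.

When $\nu b_q\tau^{1-q/2}>1$, choose a deterministic $u$ supported in $S$ that attains $\nu(x)$ up to $o(1)$. Lemma 2.3 extends $u$ to a null vector $h$ with
$$\|h_{S^c}\|_q^q=(1+o(1))\,b_q^{-1}k^{1-q/2}\|u\|_2^q .$$
Then $\|x+h\|_q<\|x\|_q$ w.h.p. ∎

### 2.4. Proof of Theorem 1.3

The surplus $m-2s+1$ equals $d-s$. For $\iota\in\{0,1\}$, put
$$G_\iota(d)=\ln\frac{s(1+\lambda)}d+\frac{\iota\lambda s}d .$$
Then $G_\iota'(d)\le-1/d$, and the zeros of $G_0$ and $G_1$ are $D_0=s(1+\lambda)$ and $D_1=s\lambda/\omega$. Moreover,
$$D_0\le D_1\le D_0e^{\lambda/(1+\lambda)}\le s(1+3\lambda).$$

By monotonicity in $m$, it suffices to treat two values of $d$: the least integer with $d-s\ge(1+\varepsilon)(D_\iota-s)$, and the greatest integer with $d-s\le(1-\varepsilon)(D_\iota-s)$. Both satisfy the hypotheses of Theorem 1.5(ii). The function $G_\iota$ is negative at the first and positive at the second. At both,
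$$|G_\iota(d)|\ge|\ln(d/D_\iota)|\ge c_\varepsilon\frac\lambda{1+\lambda}$$
for some $c_\varepsilon>0$. Theorem 1.5(ii) gives $\ln\theta=G_\iota(d)+o(\lambda/(1+\lambda))$ in probability, and Proposition 1.1 completes the proof. ∎

### 2.5. Proof of Corollary 1.4

(i) The equation for $\lambda_*$ implies $s(1+\lambda_*)\le d\le es(1+\lambda_*)$. Hence Theorem 1.5(ii) applies to $q=(1\pm\varepsilon)\lambda_*/L\to0$, and gives
$$\ln\theta_q(A,s)=\ln\frac{1+(1\pm\varepsilon)\lambda_*}{1+\lambda_*}+(\pm\varepsilon+o(1))\frac{\lambda_*s}d .$$
W.h.p. this is positive for the upper sign and negative for the lower sign. By Proposition 1.1, $q_s(A)$ lies between these two exponents. When $m=2s$ we have $d=s+1$ and $\lambda_*\sim1/(2s)$.

(ii) Since $\tau\rho(\tau)\le1/e$, differentiation gives
$$\frac\partial{\partial q}\ln\big(b_q\tau^{1-q/2}\rho(\tau)^{-q/2}\big)=\frac1q-\ln\varphi-\frac12\ln\big(\tau\rho(\tau)\big)>0 .$$
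Thus $\tau_q$ is continuous and strictly decreasing. As $q\to0$, we have $b_q\to0$ and $\tau_q\to\infty$. As $q\to1$, the equation for $\tau_q$ becomes $\tau=\rho(\tau)$, whose solution is $1/e$. This proves the assertion about $c_{\rm all}$. The limit of $q_s(A)$ follows from Theorem 1.2(i) and Proposition 1.1. ∎
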